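\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{frontmatter}

\title{A short proof of the maximum principle for a fractional differential equation with state delay, and a corrected second order condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the Pontryagin maximum principle of Gasimov and Mahmudov for a free-endpoint Bolza problem governed by a Caputo equation with a constant state delay. The dynamics, the running cost and their state derivatives are Lipschitz, the terminal cost is differentiable, and the control set is bounded. One convolution bound controls all error terms, so no variational equation and no pointwise analysis of singular kernels is needed. The second order condition for singular controls stated by the same authors is false, as a scalar example shows. We prove a corrected condition under a smoothness assumption on the terminal cost, for which twice differentiability suffices.
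\end{abstract}

\begin{keyword}
Caputo derivative; state delay; Pontryagin maximum principle; singular control
\end{keyword}

\end{frontmatter}

\section{Introduction}

A fractional system remembers its past through a singular kernel, and this complicates the usual derivation of optimality conditions. For an equation of order $\alpha\in(0,1)$, a change of the control on an interval of length $\varepsilon$ can move the state by an amount of order $\varepsilon^\alpha$. The obvious bound $O(\varepsilon^{2\alpha})$ on the quadratic error is then too weak even for the maximum principle when $\alpha\le1/2$. A delay adds to the difficulty, since it reproduces the disturbance at later times.

There are several ways around this. Bergounioux and Bourdin \cite{BB} analyse the sensitivity of a Caputo equation without delay to needle variations. They also allow terminal constraints, which are not considered here. Lin and Yong \cite{LY} treat singular Volterra equations, and spread the variation over a set supplied by a Liapunov-type lemma. The paper \cite{GAM} carries their method over to delay equations with an integral cost. It uses that lemma, a singular Gronwall inequality with delay, convergence to a variational equation, and duality. Yusubov and Mahmudov \cite{YM} obtain second order conditions for singular controls without delay.

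Our subject is the work of Gasimov and Mahmudov \cite{GM}. They estimate the state increment separately before, on and after a spike, and refer to earlier work for the estimate of the remainder. They state two results, which we treat as follows.

The maximum principle \cite[Theorem 4.1]{GM} is proved in full, under assumptions (C1)--(C4) below, which are slightly weaker than theirs. We put the delay into the kernel. A change of the control on any set $E$ then moves the state by at most $\rho*\one_E$, for one fixed function $\rho$. By Fubini's theorem, all error terms are controlled by $\int_E\mu$ for one fixed integrable function $\mu$. It remains to place the spike at a Lebesgue point of $\mu$. The singularities never have to be located or estimated, because the conclusion is required only almost everywhere. The proof consists of Lemmas \ref{lem:rho}, \ref{lem:inc} and \ref{lem:mu} and one further paragraph.

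The second order condition \cite[Theorem 4.2]{GM} is false as stated, even for smooth data (Example \ref{ex:delay}). Theorem \ref{thm:second} supplies the missing term. It needs an additional assumption (C5) on the terminal cost. This is weaker than the twice differentiability used in the proof in \cite{GM}, and it cannot be omitted (Example \ref{ex:phi}).

Several ingredients are borrowed. Lemma \ref{lem:inc} is a compact form of the increment formula in \cite{GM}, whose method goes back to Rozonoer \cite{R}. Exponential weights are Bielecki's device \cite{B}, and the resolvent series is standard \cite{GLS}. The expansion at order $\varepsilon^{1+\alpha}$ follows \cite{GM}; see also \cite{YM}. Two-point and multipoint conditions are known for ordinary delay systems \cite{GU,M} and for fractional systems with delay in the control \cite{YM2}. The simplification offered here lies in Lemma \ref{lem:mu}. First and higher order conditions for fractional systems with state delay are also obtained in \cite{YMY}. We know that paper only from its abstract, so we cannot compare proofs with it, and we claim no priority for the corrected inequality.

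\section{Preliminaries}

Fix $T,h>0$ and $0<\alpha<1$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the operator norm of a matrix, or the Lebesgue measure of a set, and $\|\cdot\|_q$ is the norm of $L^q(0,T)$. Gradients and conjugate variables are row vectors. Put
\[
(a*b)(t)=\int_0^t a(t-s)b(s)\,ds,\qquad
k(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)}\quad(t>0),\qquad k(t)=0\quad(t\le0).
\]
Since $(1-\alpha)(1+\alpha)<1$, we have $k\in L^{1+\alpha}(0,T)$.

\begin{definition}
A function $y:[0,T]\to\R^n$ belongs to $AC^\alpha_\infty$ if $y=y(0)+k*z$ for some $z\in L^\infty$. Its Caputo derivative is then ${}^CD^\alpha_{0+}y=z$.
\end{definition}

\begin{definition}
A point $\theta\in(0,T)$ is a Lebesgue point of $a\in L^1$ if $\int_\theta^{\theta+\varepsilon}|a(t)-a(\theta)|\,dt=o(\varepsilon)$ as $\varepsilon\downarrow0$.
\end{definition}

Almost every point has this property, by Lebesgue's differentiation theorem. We also use Young's inequality $\|a*b\|_q\le\|a\|_1\|b\|_q$. The next lemma is not needed for the maximum principle.

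\begin{lemma}\label{lem:int}
For $e\in L^\infty$ we have $\sup_{[0,T]}|k*e|\le c_\alpha\|e\|_\infty^{1-\alpha}\|e\|_1^\alpha$, where $c_\alpha=1/\Gamma(\alpha+1)+1/\Gamma(\alpha)$.
\end{lemma}

\begin{proof}
Splitting the kernel at $\delta>0$ gives $|k*e|\le\delta^\alpha\|e\|_\infty/\Gamma(\alpha+1)+k(\delta)\|e\|_1$. For $e\ne0$ take $\delta=\|e\|_1/\|e\|_\infty$.
\end{proof}

\section{Representation formula}

Suppose that ${}^CD^\alpha_{0+}\eta=z$ on $[0,T]$ and $\eta=0$ on $[-h,0]$. The present and delayed values of $\eta$ are given by a single convolution:
\begin{equation}\label{eq:rep}
\begin{pmatrix}\eta(t)\\ \eta(t-h)\end{pmatrix}=(G*z)(t),
\qquad
G(t)=\begin{pmatrix}k(t)I_n\\ k(t-h)I_n\end{pmatrix},
\end{equation}
where $I_n$ is the identity matrix. Given $L>0$, put $\kappa=L|G|\in L^{1+\alpha}$. By dominated convergence we can fix $\lambda>0$ such that
\begin{equation}\label{eq:half}
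\int_0^Te^{-\lambda t}\kappa(t)\,dt\le\frac12 .
\end{equation}

\begin{lemma}\label{lem:rho}
Let $d\ge0$. There is a nonnegative $\rho\in L^{1+\alpha}(0,T)$, extended by zero to $t\le0$, with the following property. If $E\subset[0,T]$ is measurable, $z\in L^\infty$, $\xi=G*z$ and $|z|\le L(d\one_E+|\xi|)$ a.e., then
\begin{equation}\label{eq:rho}
|\xi(t)|\le\int_E\rho(t-s)\,ds\qquad\text{for every }t\in[0,T].
\end{equation}
\end{lemma}

\begin{proof}
Multiplication by $e^{-\lambda t}$ preserves convolutions. Hence \eqref{eq:half} and Young's inequality bound the convolution powers of $\kappa$ by $\|\kappa^{*j}\|_{1+\alpha}\le e^{\lambda T}2^{1-j}\|\kappa\|_{1+\alpha}$, and $\rho=d\sum_{j\ge1}\kappa^{*j}$ belongs to $L^{1+\alpha}$. Iterating $|\xi|\le d\,\kappa*\one_E+\kappa*|\xi|$ gives $|\xi|\le\rho*\one_E+\kappa^{*j}*|\xi|$ for every $j$. The last term tends to zero uniformly, because $\xi$ is bounded.
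\end{proof}

\section{Statement of main result}

Write $x=(y,y_h)\in\R^{2n}$ for the two state arguments, and $x(t)=(y(t),y(t-h))$ along a trajectory. The system is
\begin{equation}\label{eq:state}
\begin{cases}
{}^CD^\alpha_{0+}y(t)=f(t,x(t),u(t)),&\text{a.e. }t\in[0,T],\\
y(0)=y_0,\qquad y(t)=\varphi(t),&-h\le t<0,
\end{cases}
\end{equation}
where $\varphi$ is bounded and measurable. Admissible controls are the measurable functions $u:[0,T]\to U\subset\R^r$.

\subsection*{Problem.}
Given $\beta>0$, minimize over the admissible controls the functional
\begin{equation}\label{eq:cost}
J(u)=\Phi(y(T))+\int_0^T\ell(t)f_0(t,x(t),u(t))\,dt,\qquad
\ell(t)=\frac{(T-t)^{\beta-1}}{\Gamma(\beta)}.
\end{equation}
We make the following assumptions. For a suitable $L$, they follow from the assumptions with the same labels in \cite{GM}, where moreover $\beta\ge\alpha$.
\begin{itemize}
\item (C1) $f$ and $f_0$ are measurable in $t$ and $L$-Lipschitz in $x$ and in $u$, and $f(\cdot,0,0)$, $f_0(\cdot,0,0)$ are bounded.
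\item (C2) $f$ and $f_0$ are differentiable in $x$, and these derivatives are $L$-Lipschitz in $x$ and in $u$.
\item (C3) $\Phi$ is differentiable.
\item (C4) $U$ is nonempty and bounded. We put $d=\operatorname{diam}U$.
\end{itemize}

Each admissible control has a unique trajectory in $AC^\alpha_\infty$. Indeed, let $x^0$ be the pair formed from $\varphi$ continued by the constant $y_0$. Then \eqref{eq:state} reads $z=f(\cdot,x^0+G*z,u)$ for $z={}^CD^\alpha_{0+}y$. By \eqref{eq:half}, the right side is a contraction of $L^\infty$ in the norm $\|e^{-\lambda t}z\|_\infty$.

Fix an admissible process $(u,y)$. The Hamiltonian is
\[
H(t,x,v,\Psi)=\Psi f(t,x,v)-\frac{\Gamma(\alpha)}{\Gamma(\beta)}(T-t)^{\beta-\alpha}f_0(t,x,v).
\]
Omitted arguments are evaluated along the process, and $\Delta_v$ denotes the increment in the control argument alone. For example, $\Delta_vf(t)=f(t,x(t),v)-f(t,x(t),u(t))$.

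\begin{definition}[\cite{GM}]
The conjugate problem is the equation
\begin{equation}\label{eq:Psi}
\Psi(t)=-\Phi_y(y(T))+(T-t)^{1-\alpha}\int_t^T(T-\tau)^{\alpha-1}
\bigl[k(\tau-t)H_y(\tau)+k(\tau-t-h)H_{y_h}(\tau)\bigr]d\tau .
\end{equation}
\end{definition}

We understand \eqref{eq:Psi} almost everywhere, in the class of those $\Psi$ for which $p(t)=k(T-t)\Psi(t)$ is integrable. This class contains every bounded solution. It has to allow unbounded ones too, as \cite[Example 4.1]{GM} shows for $\alpha<1/2$. Put
\[
\cH(t,x,v)=k(T-t)H(t,x,v,\Psi(t))=p(t)f(t,x,v)-\ell(t)f_0(t,x,v).
\]
After multiplication by $k(T-t)$, equation \eqref{eq:Psi} becomes
\begin{equation}\label{eq:p}
p(t)=-k(T-t)\Phi_y(y(T))+\int_t^T\cH_x(\tau)G(\tau-t)\,d\tau .
\end{equation}
By $|f_x|\le L$, \eqref{eq:half} and Fubini's theorem, the right side is a contraction of $L^1$ in the norm $\|e^{\lambda t}p\|_1$. So the conjugate problem has exactly one solution. Finally, put
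\[
m=L(|p|+\ell)\in L^1,\qquad
\omega(\eta)=\Phi(y(T)+\eta)-\Phi(y(T))-\Phi_y(y(T))\eta .
\]
By (C1) and (C2), the function $\cH_x(t,\cdot,v)$ is bounded by $m(t)$ and is $m(t)$-Lipschitz. For a second admissible process $(\tilde u,\tilde y)$ we write $\Delta y=\tilde y-y$ and $\xi=\tilde x-x$.

\begin{lemma}\label{lem:inc}
Under (C1)--(C4),
\begin{equation}\label{eq:inc}
J(\tilde u)-J(u)=-\int_0^T\bigl[\Delta_{\tilde u(t)}\cH(t)+\Delta_{\tilde u(t)}\cH_x(t)\,\xi(t)\bigr]dt+\omega(\Delta y(T))+R,
\qquad |R|\le\int_0^Tm|\xi|^2dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $z=f(\cdot,\tilde x,\tilde u)-f(\cdot,x,u)\in L^\infty$, so that $\Delta y=k*z$ and $\xi=G*z$ by \eqref{eq:rep}. Multiply \eqref{eq:p} by $z$ and integrate. Fubini's theorem gives
\[
\int_0^Tpz\,dt=-\Phi_y(y(T))\Delta y(T)+\int_0^T\cH_x(t)\xi(t)\,dt .
\]
The increment of $\ell f_0$ equals $pz$ minus the increment of $\cH$. Therefore
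\[
J(\tilde u)-J(u)=\omega(\Delta y(T))-\int_0^T\bigl[\cH(t,\tilde x,\tilde u)-\cH(t,x,u)-\cH_x(t,x,u)\xi\bigr]dt .
\]
Now replace $\cH(t,\tilde x,\tilde u)$ by $\cH(t,x,\tilde u)+\cH_x(t,x,\tilde u)\xi$. The error is at most $m|\xi|^2$.
\end{proof}

\begin{lemma}\label{lem:mu}
Under (C1)--(C4) there is an integrable function $\mu\ge m$, independent of $\tilde u$, with the following property. Let $\tilde u=\tilde u_\varepsilon$ agree with $u$ outside a measurable set $E=E_\varepsilon$, where $\int_E\mu=O(\varepsilon)$ as $\varepsilon\downarrow0$. Then
\[
\|\xi\|_\infty\to0,\qquad \|\xi\|_1+|\Delta y(T)|=O(\varepsilon),\qquad R=o(\varepsilon^{1+\alpha}).
\]
\end{lemma}

\begin{proof}
Take $\rho$ from Lemma \ref{lem:rho} and set
\[
\mu(s)=1+m(s)+\rho(T-s)+\int_s^Tm(t)\rho(t-s)^{1+\alpha}\,dt .
\]
This function is integrable because $m$ and $\rho^{1+\alpha}$ are. Since $\mu\ge1$, we have $|E|=O(\varepsilon)$. By (C1), $|z|\le L(d\one_E+|\xi|)$, so \eqref{eq:rho} holds. It gives $|\Delta y(T)|\le\int_E\mu$ and $\|\xi\|_1\le\|\rho\|_1|E|$. With H\"older's inequality it also gives
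\[
|\xi(t)|^{1+\alpha}\le|E|^\alpha\int_E\rho(t-s)^{1+\alpha}\,ds .
\]
Hence $\|\xi\|_\infty\to0$. Multiplying by $m(t)$ and integrating, we obtain
\[
|R|\le\|\xi\|_\infty^{1-\alpha}\int_0^Tm|\xi|^{1+\alpha}dt
\le\|\xi\|_\infty^{1-\alpha}\,|E|^\alpha\int_E\mu=o(\varepsilon^{1+\alpha}).\qedhere
\]
\end{proof}

\subsection*{First and second order necessary conditions.}

\begin{theorem}\label{thm:pmp}
Assume (C1)--(C4). Let $(u,y)$ be optimal for \eqref{eq:state}--\eqref{eq:cost}, and let $\Psi$ solve \eqref{eq:Psi}. Then, for almost every $t\in[0,T]$,
\[
\max_{v\in U}H(t,y(t),y(t-h),v,\Psi(t))=H(t,y(t),y(t-h),u(t),\Psi(t)).
\]
\end{theorem}

\begin{proof}
Let $V$ be a countable dense subset of $U$. Almost every $\theta\in(0,T)$ is a Lebesgue point of $\mu$ and of all the functions $\Delta_v\cH$, $v\in V$. Fix such a $\theta$ and $v\in V$. Let $\tilde u=v$ on $E=[\theta,\theta+\varepsilon)$ and $\tilde u=u$ elsewhere. Then $\int_E\mu=O(\varepsilon)$, so Lemma \ref{lem:mu} and (C3) give
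\[
\Bigl|\int_E\Delta_v\cH_x\,\xi\,dt\Bigr|\le2\|\xi\|_\infty\int_E\mu=o(\varepsilon),
\qquad \omega(\Delta y(T))+R=o(\varepsilon).
\]
Formula \eqref{eq:inc} now reads $0\le J(\tilde u)-J(u)=-\varepsilon\Delta_v\cH(\theta)+o(\varepsilon)$. Since $k(T-\theta)>0$, it follows that $\Delta_vH(\theta)\le0$ for all $v\in V$, and by continuity for all $v\in U$. Equality holds at $v=u(\theta)$.
\end{proof}

\begin{remark}
The same proof covers a constraint $u(t)\in U(t)$, where $U(\cdot)$ is a measurable multifunction with nonempty compact values in a fixed bounded set. Such a multifunction has countably many measurable selections whose values are dense in each $U(t)$ \cite[Chapter III]{CV}. Use them in place of the constants $v\in V$.
\end{remark}

\begin{definition}
A control $u$ is singular if, for almost every $t\in[0,T]$, we have $\Delta_vH(t)=0$ for all $v\in U$.
\end{definition}

This is the case treated in \cite[Theorem 4.2]{GM}. Put
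\[
A(t,v)=(T-t)^{\alpha-1}\Delta_vH_y(t)\Delta_vf(t),\qquad
B(t,v,w)=(T-t-h)^{\alpha-1}\Delta_wH_{y_h}(t+h)\Delta_vf(t),
\]
with $B=0$ for $t\ge T-h$. We need one more assumption, which holds whenever $\Phi$ is twice differentiable at $y(T)$.
\begin{itemize}
\item (C5) $\omega(\eta)=o(|\eta|^{1+\alpha})$ as $\eta\to0$.
\end{itemize}

\begin{theorem}\label{thm:second}
Assume (C1)--(C5), and let $u$ be optimal and singular. Then, for almost every $t\in(0,T)$, every integer $N\ge0$ with $t+Nh<T$, and all $v_0,\dots,v_N\in U$,
\begin{equation}\label{eq:second}
\sum_{j=0}^NA(t+jh,v_j)+\sum_{j=0}^{N-1}B(t+jh,v_j,v_{j+1})\le0 .
\end{equation}
In particular, for all $v,w\in U$,
\begin{align}
A(t,v)&\le0\qquad\text{for a.e. }t\in(0,T),\label{eq:one}\\
A(t,v)+B(t,v,w)+A(t+h,w)&\le0\qquad\text{for a.e. }t\in(0,T-h).\label{eq:two}
\end{align}
\end{theorem}

\begin{proof}
Let $V$ be as above. For almost every $\theta\in(0,T)$, all the points $t_j=\theta+jh$ lying in $(0,T)$ are Lebesgue points of $\mu$ and of all $\Delta_vf$, $\Delta_v\cH_x$, $v\in V$. Fix such a $\theta$. By continuity it suffices to treat $v_0,\dots,v_N\in V$. For $0<\varepsilon<\min(h/2,T-t_N)$, let $\tilde u=v_j$ on $E_j=[t_j,t_j+\varepsilon)$, $0\le j\le N$, and $\tilde u=u$ elsewhere. Lemma \ref{lem:mu} applies to $E=\bigcup_jE_j$. Together with singularity and (C5), it reduces \eqref{eq:inc} to
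\begin{equation}\label{eq:red}
0\le J(\tilde u)-J(u)=-\sum_{j=0}^N\int_{E_j}\Delta_{v_j}\cH_x(t)\,\xi(t)\,dt+o(\varepsilon^{1+\alpha}).
\end{equation}

To find $\xi$ on $E$, put $a_j=\Delta_{v_j}f(t_j)$ for $0\le j\le N$ and $a_{-1}=0$. Decompose $z={}^CD^\alpha_{0+}\Delta y$ as
\[
z=\sum_{j=0}^Na_j\one_{E_j}+e_1+e_2,\qquad
e_1=\sum_{j=0}^N(\Delta_{v_j}f-a_j)\one_{E_j},\qquad
e_2=f(\cdot,\tilde x,\tilde u)-f(\cdot,x,\tilde u).
\]
Here $\|e_1\|_\infty\le2Ld$, and $\|e_1\|_1=o(\varepsilon)$ by the choice of $\theta$. Also $|e_2|\le L|\xi|$, so $\|e_2\|_\infty=o(1)$ and $\|e_2\|_1=O(\varepsilon)$. By Lemma \ref{lem:int}, both $k*e_1$ and $k*e_2$ are $o(\varepsilon^\alpha)$ uniformly. For $i\ne j$ we have $k*\one_{E_i}\le\varepsilon k(h/2)$ on $[t_j,t_j+\varepsilon)$, and $\Delta y$ vanishes at negative times. Consequently
\[
\Delta y(t_j+s)=\frac{s^\alpha}{\Gamma(\alpha+1)}\,a_j+o(\varepsilon^\alpha),\qquad -1\le j\le N,
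\]
uniformly for $0\le s<\varepsilon$. Now $\xi(t_j+s)=(\Delta y(t_j+s),\Delta y(t_{j-1}+s))$, and $t_j$ is a Lebesgue point of $\Delta_{v_j}\cH_x$. Hence the $j$th integral in \eqref{eq:red} equals
\[
\frac{\varepsilon^{1+\alpha}}{\Gamma(\alpha+2)}
\bigl[\Delta_{v_j}\cH_y(t_j)\,a_j+\Delta_{v_j}\cH_{y_h}(t_j)\,a_{j-1}\bigr]+o(\varepsilon^{1+\alpha}).
\]
The sum of the brackets is the left side of \eqref{eq:second} at $t=\theta$, divided by $\Gamma(\alpha)$. Divide \eqref{eq:red} by $\varepsilon^{1+\alpha}$ and let $\varepsilon\downarrow0$.
\end{proof}

\begin{remark}
In our notation, \cite[Theorem 4.2]{GM} asserts that
\begin{equation}\label{eq:printed}
A(t,v)+B(t,v,v)\le0\qquad\text{for all }v\in U\text{ and a.e. }t .
\end{equation}
Under the assumptions of Theorem \ref{thm:second}, this follows from \eqref{eq:one} where $B(t,v,v)\le0$, and from \eqref{eq:two} where $A(t+h,v)=0$. The latter case includes \cite[Example 4.2]{GM}, in which $A\equiv0$. In general \eqref{eq:printed} fails. The delayed term in \cite[(4.16)]{GM} is present only if the control is also changed on $[\theta+h,\theta+h+\varepsilon)$, and that change produces the term $A(\theta+h,v)$ as well.
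\end{remark}

In both examples below, $\alpha\in(0,1)$ is arbitrary, $\beta=h=1$, and the system is
\[
{}^CD^\alpha_{0+}y=u,\qquad y=0\ \text{ on }[-1,0],\qquad U=[0,1].
\]
All trajectories are nonnegative and uniformly bounded. We may therefore multiply $f_0$ and $\Phi$ by smooth compactly supported cutoffs, equal to $1$ near all attainable values of the state and control, without changing the problem. After this the data satisfy (C1)--(C4), both in our form and in that of \cite{GM}.

\begin{example}\label{ex:delay}
Inequality \eqref{eq:printed} can fail for an optimal singular control with smooth data. Let $T=2$, $\Phi=0$ and
\[
J(u)=\int_0^2u(t)\bigl[(1+3t)y(t)-2y(t-1)\bigr]dt .
\]
We first show that $u=0$ is optimal. For bounded $a,b$ on $[0,1]$ put $Q(a,b)=\int_0^1(k*a)\,b\,dt$. The inequality $Q(a,a)\ge0$ is classical, and we recall its proof. We have
\[
k(t)=\frac1{\Gamma(\alpha)\Gamma(1-\alpha)}\int_0^\infty\sigma^{-\alpha}e^{-\sigma t}\,d\sigma .
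\]
For each $\sigma>0$ the function $g=e^{-\sigma t}*a$ satisfies $g'+\sigma g=a$ and $g(0)=0$. So $\int_0^1ga\,dt=\frac12g(1)^2+\sigma\int_0^1g^2dt\ge0$, and integration in $\sigma$ gives $Q(a,a)\ge0$.

For an admissible $u$ let $u_1(t)=u(t)$ and $u_2(t)=u(1+t)$, $0\le t\le1$. Then $y(t)=(k*u_1)(t)$ and $y(1+t)\ge(k*u_2)(t)$. Since $u_1,u_2\ge0$,
\[
J(u)\ge Q(u_1,u_1)+4Q(u_2,u_2)-2Q(u_1,u_2)
=Q(u_1-2u_2,u_1-2u_2)+2Q(u_2,u_1)\ge0=J(0).
\]

Along $u=0$ we have $y=0$ and $\Psi=0$, and
\[
H(t,y,y_h,v,0)=-\Gamma(\alpha)(2-t)^{1-\alpha}\,v\,\bigl[(1+3t)y-2y_h\bigr].
\]
Thus $u=0$ is singular, $A(t,v)=-\Gamma(\alpha)(1+3t)v^2$, and $B(t,v,w)=2\Gamma(\alpha)vw$ for $t<1$. It follows that
\[
A(t,1)+B(t,1,1)=\Gamma(\alpha)(1-3t)>0\qquad\text{for }0<t<\tfrac13,
\]
contrary to \eqref{eq:printed}.
\end{example}

\begin{example}\label{ex:phi}
In (C5), $o$ cannot be replaced by $O$, even if $\Phi$ is continuously differentiable. Let $T=1$ and
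\[
J(u)=c_\alpha\,|\Gamma(\alpha)y(1)|^{1+\alpha}-\int_0^1u(t)y(t)\,dt .
\]
We have $\Gamma(\alpha)y(1)\ge\|u\|_1$, while $\int_0^1uy\,dt\le c_\alpha\|u\|_1^{1+\alpha}$ by Lemma \ref{lem:int}. So $J\ge0$ and $u=0$ is optimal. Along it $\Psi=0$ and $H(t,y,y_h,v,0)=\Gamma(\alpha)(1-t)^{1-\alpha}vy$. The control is singular, but $A(t,1)=\Gamma(\alpha)>0$.
\end{example}

\section{Conclusion}

Under (C1)--(C4), the maximum principle for \eqref{eq:state}--\eqref{eq:cost} follows from the increment identity, one convolution bound and Lebesgue's differentiation theorem. The delay enters only through the kernel $G$, and the weighted conjugate function only needs to be integrable. Under the additional assumption (C5), the same lemmas give condition \eqref{eq:second} for singular optimal controls. It replaces inequality \eqref{eq:printed}, which is not necessary for optimality.

\begin{thebibliography}{99}

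\bibitem{BB} M. Bergounioux, L. Bourdin, Pontryagin maximum principle for general Caputo fractional optimal control problems with Bolza cost and terminal constraints, ESAIM Control Optim. Calc. Var. 26 (2020), article 35.

\bibitem{B} A. Bielecki, Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires, Bull. Acad. Polon. Sci. Cl. III 4 (1956) 261--264.

\bibitem{CV} C. Castaing, M. Valadier, Convex Analysis and Measurable Multifunctions, Lecture Notes in Math. 580, Springer, 1977.

\bibitem{GU} K. K. Gasanov, B. M. Usifov, On optimality of singular controls in systems with delay, Avtomat. i Telemekh. (1980), no. 11, 9--15.

\bibitem{GAM} J. J. Gasimov, J. A. Asadzade, N. I. Mahmudov, Pontryagin maximum principle for fractional delay differential equations and controlled weakly singular Volterra delay integral equations, arXiv:2309.14007.

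\bibitem{GM} J. J. Gasimov, N. I. Mahmudov, Necessary first and second order optimality conditions for a fractional order differential equation with state delay, arXiv:2401.13813.

\bibitem{GLS} G. Gripenberg, S.-O. Londen, O. Staffans, Volterra Integral and Functional Equations, Cambridge University Press, 1990.

\bibitem{LY} P. Lin, J. Yong, Controlled singular Volterra integral equations and Pontryagin maximum principle, SIAM J. Control Optim. 58 (2020) 136--164; arXiv:1712.05911.

\bibitem{M} K. B. Mansimov, Multipoint necessary conditions for optimality of controls that are singular in the classical sense in systems with delay, Differ. Uravn. 21 (1985), no. 3, 527--530.

\bibitem{R} L. I. Rozonoer, L. S. Pontryagin's maximum principle in the theory of optimum systems, I, Automat. Remote Control 20 (1959).

\bibitem{YM} Sh. Sh. Yusubov, E. N. Mahmudov, Optimality conditions of singular controls for systems with Caputo fractional derivatives, J. Ind. Manag. Optim. 19 (2023) 246--264.

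\bibitem{YM2} Sh. Sh. Yusubov, E. N. Mahmudov, Necessary optimality conditions for singular controls of Caputo fractional systems with delay in control, Qual. Theory Dyn. Syst. 24 (2025), article 61.

\bibitem{YMY} Shakir Sh. Yusubov, E. N. Mahmudov, Shikhi Sh. Yusubov, Optimal control of ordinary fractional-order systems with a delay in the phase variable, Math. Methods Appl. Sci. (2025).

\end{thebibliography}

\end{document}
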